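# Same-Cluster Querying for Arbitrary Overlapping Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ elements lie in $k$ overlapping clusters, each element in at most $\Delta$ of them, and that an oracle tells us whether two elements share a cluster. Known recovery algorithms require random memberships or well separated clusters. We ask what it costs to learn the oracle's answers with no such assumption. For fixed $\Delta\ge2$, we show that $\Theta(nk+k/\varepsilon)$ adaptive queries are necessary and sufficient to predict all but a small fraction $\varepsilon$ of the answers. For growing $k$ and $1/n\ll\varepsilon\ll1/k$, the cost is $(1+o(1))nk$. Our algorithm runs in polynomial time and can return a clustering with $O(k)$ clusters. It rests on a Boolean analogue of the Nyström formula: $O(k)$ rows suffice to reconstruct the response matrix, although its rank can be of order $k^\Delta$. We also show that the limiting cost per element is $k+\binom{2\Delta}{\Delta}$, up to an additive $4\Delta+2$, and that the same number governs the cost under random noise.

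## 1 Introduction

Same-cluster queries are a simple way to bring human judgement into clustering. When the clusters are disjoint, $nk$ queries reveal everything, since each element need only be compared with one representative per cluster. Huleihel, Mazumdar, Médard and Pal [9] extended the model to overlapping clusters. Their algorithms assume either that memberships are random, or that each cluster has many elements outside all other clusters (outside any two others, when $\Delta=2$).

These conditions fail on quite simple data. Suppose that dishes are clustered as hot, cold, sweet and savory. The answers for {`Soup`, `Cocoa`, `Sorbet`, `Salad`} form the *response matrix*

$$
\begin{bmatrix}1&1&0&1\\1&1&1&0\\0&1&1&1\\1&0&1&1\end{bmatrix}.
$$

Each cluster is covered by two others, however many dishes we add. In general the clusters cannot be identified at all: a cluster nested in another affects no answer. The response matrix, however, is always well defined, and it contains everything that the oracle can tell us. *How many queries are needed to learn it when the overlaps are arbitrary?*

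### 1.1 Main Results and Techniques

Two generic methods apply. There are at most $k^{\Delta n}$ clusterings, so an exhaustive fit to $O(n\Delta\log k/\varepsilon)$ random entries has error $\varepsilon$. Alternatively, adaptive low-rank completion reads one full row per unit of rank. This costs order $nk^\Delta$ when all $\Delta$-subsets occur as membership sets, because the adjacency matrix of a Kneser graph is nonsingular.

We improve on both methods, and our bounds are tight.

- **Optimal query complexity.** For $\varepsilon\le1/k$, a polynomial-time algorithm uses $n(k+O_\Delta(1))+O_\Delta(k/\varepsilon)$ queries. Both terms are necessary, and the coefficient $1$ of $nk$ is optimal. In particular, $O_\Delta(nk)$ queries leave only $n$ wrong entries in expectation. Non-adaptive algorithms need $\Omega(n^2)$ queries for this.
- **Clusters.** With the same form of query bound we return a clustering. It has $O_\Delta(k)$ clusters if the time is polynomial, and $k$ clusters if we allow an extra factor $k^{O_\Delta(k)}$ in the time.
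- **The price of overlap.** As $n\to\infty$ and then $\varepsilon\to0$, each element costs $k+\binom{2\Delta}{\Delta}-O(\Delta)$ queries. Thus an exponential dependence on $\Delta$ is unavoidable, but it is additive. Noise multiplies the cost by an explicit factor.

The main idea is to infer answers without identifying clusters. We keep a set of *anchors*. We predict that $x$ and $y$ share no cluster when a few anchors dissimilar to $y$ account for all the anchors similar to $x$. This test is a linear program. Every mistake can be charged to a hidden cluster, and the skew Bollobás inequality shows that each cluster is charged only $O_\Delta(1)$ times.

### 1.2 Related Work

The closest work is [9]. Its worst-case result (Theorem 8 there) uses about $n\log(kn)/\alpha$ noiseless queries when every cluster has $\alpha n$ elements of its own. It gives no worst-case query lower bound. Its experiments count wrong matrix entries as a function of the number of queries, which suggests our error criterion. Noisy queries for disjoint clusters are studied in [12]. Ibrahim and Fu [10] design edge queries for a mixed membership model. Chen, Song, Tao and Zhang [2] factor a fully observed response matrix when memberships are random. Krishnamurthy and Singh [11] study adaptive completion of matrices of low real rank. Parnas, Ron and Shraibman [14] test whether a matrix has low Boolean rank.

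Several of our tools are classical. The typical elements of Appendix A adapt the representative families of Monien [13]. Stopping a mistake-bounded learner at a random time is a standard conversion [8]. Querying only under disagreement goes back to [3], and one of our lower bounds is modeled on the star number of Hanneke and Yang [7]. Appendix C borrows sunflower closure from Razborov [15], and a count of maximal cliques in the spirit of Balas and Yu [1].

### 1.3 Organization

Section 2 defines the problem. Section 3 presents the algorithms, their guarantees and the lower bounds. All proofs are in the appendices.

## 2 Model and Learning Problem

### 2.1 Worst-Case Model

A *$(k,\Delta)$-clustering* of $\mathcal N=[n]$ gives each element $x$ a set $A_x\subseteq[k]$ with $1\le|A_x|\le\Delta$. The clusters $\mathcal N_c=\{x:c\in A_x\}$ may be empty, small, nested or repeated. We write $x\sim y$, and call $x$ and $y$ *adjacent*, if $A_x\cap A_y\neq\emptyset$. In particular, $x\sim x$. The response matrix is $M_{xy}=\mathbb 1[x\sim y]$.

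### 2.2 Oracle and Recovery Criterion

We use the quantized oracle of [9]. It answers a query $\{x,y\}$ with $M_{xy}\oplus W_{xy}$. The $W_{xy}$ are $\mathsf{Bernoulli}(q)$, independent over unordered pairs and drawn once, with $0\le q<1/2$.

The *error* of an estimate $\hat M$ is the fraction of the $n^2$ entries where it differs from $M$. The error of a clustering is that of its response matrix. Consider adaptive randomized algorithms whose expected error is at most $\varepsilon$ on every $(k,\Delta)$-clustering. Let $\mathsf Q_q=\mathsf Q_q(n,k,\Delta,\varepsilon)$ be the least worst-case expected number of queries of such an algorithm. The parameters are known to the algorithm, and logarithms are natural.

## 3 Algorithms and Their Performance Guarantees

### 3.1 Quantized Responses

Let $q=0$, and let $S\subseteq\mathcal N$ be a set of anchors whose pairwise responses are known. The *profile* of $x$ is the partition of $S$ into
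$$S^+(x)=\{s\in S:s\sim x\},\qquad S^-(x)=S\setminus S^+(x).$$
For $P,U\subseteq S$, say that $U$ *dominates* $P$ if there are weights $w:U\to[0,\infty)$ with
$$\sum_{u\in U}w(u)\le\Delta,\qquad \sum_{u\in U:\,u\sim s}w(u)\ge1\quad\text{for all }s\in P.$$
This is a linear program in known entries. Our completion rule is
$$\hat M_{xy}=0\iff S^-(y)\text{ dominates }S^+(x).\tag{1}$$
It plays the role of the Nyström formula $M_{xS}M_{SS}^{-1}M_{Sy}$. Put $R=\binom{\Delta^3+\Delta}{\Delta}$.

**Proposition 1.** *Every $(k,\Delta)$-clustering has a set of at most $kR$ anchors for which (1) reproduces $M$ exactly.*

Algorithm 1 infers a profile while reading only part of it. Each element $x$ keeps two sets $P_x$ and $U_x$, which start empty and persist between calls. Algorithm 2 finds the anchors.

> **Algorithm 1** `FindProfile`$(x)$. For each $s\in S$, in increasing order:
> 1. If $U_x$ dominates $S^+(s)$, record $x\not\sim s$.
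> 2. Otherwise, if $S^-(s)$ does not dominate $P_x$, record $x\sim s$.
> 3. Otherwise, query $\{x,s\}$ and record the answer. Add $s$ to $P_x$ if the answer is $1$, and to $U_x$ if it is $0$.

> **Algorithm 2** `FindResponses`.
> 1. Set $S=\emptyset$ and $T=\lceil kR/\varepsilon\rceil$. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
> 2. Repeat $\tau$ times. Draw $(x,y)$ uniformly from $\mathcal N^2$, run `FindProfile` once on each member of $\{x,y\}$, and predict $M_{xy}$ by (1). Query $\{x,y\}$. If the prediction was wrong, add $x,y$ to $S$ and query all new pairs in $S$.
> 3. Run `FindProfile` on every element, and return the matrix given by (1).

**Theorem 1.** *On every $(k,\Delta)$-clustering, Algorithm 2 has expected error at most $\varepsilon$ and makes at most*
$$n(k+R)+kR/\varepsilon+2k^2R^2$$
*queries. Its running time is polynomial in this bound. For $\varepsilon\le1/k$, the bound is $n(k+R)+O_\Delta(k/\varepsilon)$.*

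The range $\varepsilon\le1/k$ is the natural one: for balanced clusters, only an $O_\Delta(1/k)$ fraction of the entries equal $1$.

Recovery is exact if no part of a cluster is very rare.

**Corollary 2.** *Suppose that every set $\mathcal N_c\setminus\bigcup_{j\in B}\mathcal N_j$ with $|B|\le\Delta^3$ is either empty or of size at least $\alpha n$. Then $M$ can be recovered exactly, with probability at least $1-\delta$, from $n(k+R)+\binom m2$ queries, where*
$$m=\left\lceil\alpha^{-1}\big((\Delta^3+1)\log(k+1)+\log(1/\delta)\big)\right\rceil.$$

This hypothesis permits the example in Section 1, and it follows from that of [9, Theorem 8]. Under the latter, the clusters are the inclusion-minimal row supports of $M$, so they are recovered too. For fixed $\Delta$, $k=O(\log n)$ and $\alpha=n^{-\gamma}$ with $0<\gamma<1$, the cost falls from $\tilde O(n^{1+\gamma})$ to $\tilde O(n+n^{2\gamma})$.

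### 3.2 From Responses to Clusters

**Theorem 2.** *Fix $\Delta$, and let $q=0$ and $\varepsilon\le1/k$. With $n(k+R)+O_\Delta(k/\varepsilon)$ queries one can find a clustering of expected error at most $\varepsilon$ that has*

1. *$O_\Delta(k)$ clusters, in time $\mathrm{poly}(n,k,1/\varepsilon)$; or*
2. *at most $k$ clusters, in time $k^{O_\Delta(k)}\,\mathrm{poly}(n,1/\varepsilon)$.*

The proof builds a graph on $O_\Delta(k)$ real and virtual elements, any clustering of which extends to the data. An element may lie in more than $\Delta$ of the returned clusters. If all of $M$ is given, the same construction factors it exactly. By comparison, without a bound on the overlap, finding $k$ clusters takes time doubly exponential in $k$ under the Exponential Time Hypothesis [4].

### 3.3 Quantized Noisy Responses and the Cost per Element

For large $n$ we can replace $R$ by a nearly optimal constant, and we can allow noise. Define
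$$d=k+\binom{2\Delta}{\Delta},\qquad D_q=(1-2q)\log\frac{1-q}{q},\qquad 
\lambda_q(\varepsilon)=\begin{cases}1,&q=0,\\ \log(1/\varepsilon)/D_q,&q>0.\end{cases}$$

**Theorem 3.** *For fixed $k$, $\Delta$ and $0\le q<1/2$,*
$$\limsup_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \frac{\mathsf Q_q}{n\,\lambda_q(\varepsilon)}\le d.$$
*The algorithm attaining this bound returns a $(k,\Delta)$-clustering.*

### 3.4 Information-Theoretic Lower Bounds

**Theorem 4.** *Let $\Delta\ge2$, $k\ge3$ and $q=0$.*

1. *If $k/n^2\le\varepsilon\le1/(1600k)$, then $\mathsf Q_0=\Omega(nk+k/\varepsilon)$.*
2. *If $\varepsilon k\to0$ and $k/n\to0$, then $\mathsf Q_0\ge(1-o(1))\,n(k-1)$.*
3. *If $1/n\le\varepsilon\le1/100$, then non-adaptive algorithms need $\Omega(n/\varepsilon)$ queries.*

*The implied constants are absolute.*

At $\varepsilon=k/n^2$ the first bound is $\Omega(n^2)$. So some error must be allowed when there are no assumptions.

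**Theorem 5.** *For fixed $\Delta\ge2$, $k\ge2\Delta$ and $0\le q<1/2$,*
$$\liminf_{\varepsilon\to0}\ \liminf_{n\to\infty}\ \frac{\mathsf Q_q}{n\,\lambda_q(\varepsilon)}\ge d-4\Delta-2.$$

The exponential term is due to quantization. The direct oracle of [9] reports $|A_x\cap A_y|$. These values form a positive semidefinite matrix of rank at most $k$, which pivoted Cholesky factorization recovers from its diagonal and $k$ rows.

### 3.5 Summary Table

| Setting | Lower bound | Upper bound |
|---|---|---|
| $q=0$, fixed $\Delta$, range of Theorem 4(1) | $\Omega(nk+k/\varepsilon)$ | $O(nk+k/\varepsilon)$ |
| $q=0$, fixed $\Delta$, $k\to\infty$, $1/n\ll\varepsilon\ll1/k$ | $(1-o(1))nk$ | $(1+o(1))nk$ |
| $q=0$, per element, $n\to\infty$ then $\varepsilon\to0$ | $d-4\Delta-2$ | $d$ |
| $q>0$, per element, same limits, first order | $(d-4\Delta-2)\lambda_q(\varepsilon)$ | $d\,\lambda_q(\varepsilon)$ |

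Here $\Delta\ge2$ throughout, and $k\ge2\Delta$ in the last two rows. We have not determined how the coefficient of $1/\varepsilon$ depends on $\Delta$, nor the noisy query complexity when $k$ or $1/\varepsilon$ grows with $n$.

## Appendix A: Proof of Proposition 1

We use the skew Bollobás inequality.

**Lemma 3** ([6])**.** *Let $X_1,\dots,X_m$ have size at most $a$, and let $B_1,\dots,B_m$ have size at most $b$. If $X_i\cap B_i=\emptyset$ for all $i$, and $X_i\cap B_j\ne\emptyset$ for all $i<j$, then $m\le\binom{a+b}{a}$.*

Fix an integer $b\ge\Delta^3$. We take $b=\Delta^3$ except in Appendix C. Call $x$ *typical* for $S$ if, for every $c\in A_x$ and every $B\subseteq[k]\setminus A_x$ with $|B|\le b$, some anchor $s\in S\cap\mathcal N_c$ has $A_s\cap B=\emptyset$. Every anchor is typical.

**Lemma 4.** *Let $S_1\subseteq S_2\subseteq\cdots$. Suppose that, for $i=1,\dots,m$, the element $x_i$ is not typical for $S_i$ and belongs to $S_{i+1}$. Then $m\le k\binom{b+\Delta}{\Delta}$.*

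*Proof.* Let $(c_i,B_i)$ witness that $x_i$ is not typical, so that $A_{x_i}\cap B_i=\emptyset$. If $i<j$ and $c_i=c_j$, then $x_i\in S_j\cap\mathcal N_{c_j}$, so $A_{x_i}\cap B_j\neq\emptyset$. Apply Lemma 3 separately for each value of $c_i$. ∎

Write $A(U)=\bigcup_{u\in U}A_u$. Say that $B\subseteq[k]$ *hits* $P$ if it meets $A_s$ for every $s\in P$.

**Lemma 5.** *Let $P,U\subseteq S$.*

*(a) If some $B\subseteq A(U)$ with $|B|\le\Delta$ hits $P$, then $U$ dominates $P$.*

*(b) If $U$ dominates $P$, then some $B\subseteq A(U)$ with $|B|\le\Delta^3$ hits $P$.*

*Proof.* (a) For each $c\in B$, add weight $1$ to one member of $U\cap\mathcal N_c$.

(b) Let $\ell(c)$ be the total weight of $U\cap\mathcal N_c$, and let $B=\{c:\ell(c)\ge1/\Delta\}\subseteq A(U)$. Since $\sum_c\ell(c)\le\Delta^2$, we have $|B|\le\Delta^3$. Each $s\in P$ satisfies $\sum_{c\in A_s}\ell(c)\ge1$, so $A_s$ meets $B$. ∎

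**Lemma 6.** *Let $x$ be typical for $S$, and let $y$ be any element.*

*(a) If $x\not\sim y$, then $S^-(y)$ dominates $S^+(x)$.*

*(b) If $S^-(x)$ dominates $S^+(y)$, then $x\not\sim y$.*

*Proof.* (a) Typicality with $B=A_y$ gives $A_x\subseteq A(S^-(y))$. Since $A_x$ hits $S^+(x)$, Lemma 5(a) applies.

(b) By Lemma 5(b), some $B\subseteq A(S^-(x))$ with $|B|\le b$ hits $S^+(y)$. This set is disjoint from $A_x$. If there were a $c\in A_x\cap A_y$, typicality would give an anchor $s\in\mathcal N_c$ with $A_s\cap B=\emptyset$. But then $s\in S^+(y)$, a contradiction. ∎

Hence (1) is correct whenever both $x$ and $y$ are typical: use part (a), and part (b) with $x$ and $y$ exchanged. Starting from $S=\emptyset$, add non-typical elements one at a time until none remain. By Lemma 4 this takes at most $kR$ steps, which proves Proposition 1. ∎

## Appendix B: Proof of Theorem 1 and Corollary 2

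**Lemma 7.** *If $x$ is typical for the current $S$, then `FindProfile`$(x)$ records its true profile. For every $x$, all calls together make at most $k+R$ queries, even if $S$ grows between calls.*

*Proof.* The sets $P_x$ and $U_x$ hold only queried anchors, so $P_x\subseteq S^+(x)$ and $U_x\subseteq S^-(x)$. Domination is preserved when the dominating set grows or the dominated set shrinks. For typical $x$, Step 1 is therefore correct by Lemma 6(b), and Step 2 by Lemma 6(a), both with $y=s$.

Now let $x$ be arbitrary, and suppose that $\{x,s\}$ is queried. Step 1 did not apply and $A_s$ hits $S^+(s)$, so Lemma 5(a) gives $A_s\not\subseteq A(U_x)$. Every answer $0$ thus enlarges $A(U_x)$, and there are at most $k$ such answers.

Step 2 did not apply either, so $S^-(s)$ dominates $P_x$. By Lemma 5(b), some set of size at most $\Delta^3$ misses $A_s$ and hits all anchors that previously gave the answer $1$. By Lemma 3, there are at most $R$ answers $1$. ∎

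*Proof of Theorem 1.* Imagine running Step 2 for $T$ rounds. If both sampled elements are typical, then their profiles and the prediction are correct. So every mistake adds a non-typical element to $S$. By Lemma 4 there are at most $kR$ mistakes, and $|S|\le2kR$.

Let $\hat M^{(i)}$ be the matrix that Step 3 would return after $i$ rounds. For a fixed instance, a call of `FindProfile`$(x)$ depends only on $x$, $S$, $P_x$ and $U_x$. The prediction in round $i+1$ is therefore the entry of $\hat M^{(i)}$ at a fresh uniform pair. Consequently,
$$\mathbb E\big[\text{error of }\hat M^{(\tau)}\big]=\frac1T\sum_{i=0}^{T-1}\mathbb P(\text{mistake in round }i+1)\le\frac{kR}{T}\le\varepsilon .$$
Profiles cost at most $n(k+R)$ queries, sampled pairs at most $T-1\le kR/\varepsilon$, and pairs of anchors at most $2k^2R^2$. Each call of `FindProfile` solves $O(|S|)$ linear programs of polynomial size, and each prediction solves one. ∎

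*Proof of Corollary 2.* Let $S$ consist of $m$ independent uniform elements. There are at most $(k+1)^{\Delta^3+1}$ sets of the form in the hypothesis. So $S$ meets all the nonempty ones, except with probability at most $(k+1)^{\Delta^3+1}e^{-\alpha m}\le\delta$.

If $c\in A_x$ and $B\cap A_x=\emptyset$, the corresponding set contains $x$, so it is nonempty. Hence every element is typical. Query all pairs in $S$ and perform Step 3 of Algorithm 2. ∎

## Appendix C: Proof of Theorem 2

A *sunflower* with *kernel* $K$ is a sequence of at least two sets, possibly repeated, any two of which intersect in exactly $K$. By the Erdős–Rado lemma [5], every sequence of $f(p)=(\Delta+1)!\,(p-1)^{\Delta+1}+1$ sets of size at most $\Delta$ contains a sunflower with $p$ members. (Pad each set to size $\Delta+1$ with private points.) We use the following observation.

(∗) A set of size at most $\Delta$ meets every member of a sunflower if it meets the kernel, and at most $\Delta$ members otherwise.

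Let $t=f(\Delta+1)$, and define typicality with $b=\Delta2^\Delta t\ge\Delta^3$. The definition gives:

(†) Let $x$ be typical and $c\in A_x$. If a set $X$ of size at most $\Delta$ hits $S\cap\mathcal N_c$, then $X$ meets $A_x$.

**Virtual elements.** Start with the graph $H$ of the relation $\sim$ on $S$, including loops. Consider a $t$-tuple of vertices, with repetitions allowed, and let $Z$ be the common neighborhood of its entries. Call the tuple *sharp* if $Z\ne\emptyset$ and every vertex outside $Z$ is adjacent to at most $\Delta$ entries. While some sharp tuple has a set $Z$ that is not the neighborhood of a vertex, add a new vertex adjacent to itself and to $Z$. This construction uses only the responses inside $S$.

We claim that each new vertex $v$ can be given a nonempty set $A_v\subseteq[k]$ of size at most $\Delta$, so that adjacency in $H$ remains intersection. These sets are used only in the analysis. Write
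$$\Gamma(X)=\{u\in H:A_u\cap X\neq\emptyset\},$$
and write $\Gamma(z)=\Gamma(A_z)$ for a vertex or an element $z$.

The sets of the tuple contain a sunflower with $\Delta+1$ members. Let $K$ be its kernel. By (∗) and sharpness, $Z=\Gamma(K)$, so we may take $A_v=K$. This proves the claim.

The set $K$ differs from all earlier sets, since $Z$ was not a neighborhood. So at most $k^\Delta$ vertices are added, and the construction takes polynomial time. When it ends, (∗) gives:

(‡) If $t$ vertices of $H$ form a sunflower with kernel $K\neq\emptyset$, then $\Gamma(K)=\Gamma(u)$ for some $u\in H$.

For a typical $x$, we can compute $\Gamma(x)$ from its profile. Process the new vertices in order, and declare $x$ adjacent to $v$ if it is adjacent to all entries of the tuple that created $v$. If it is, then $A_x$ meets $A_v$ by (∗). Conversely, let $c\in A_x\cap A_v$. Every anchor in $\mathcal N_c$ lies in $Z$, so the set of each entry hits $S\cap\mathcal N_c$. By (†), $x$ is adjacent to every entry.

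**A small core.** Call a neighborhood in $H$ *irreducible* if it is not a union of strictly smaller neighborhoods. Let $I$ contain one vertex for each irreducible neighborhood. By induction on size, every neighborhood is a union of irreducible ones.

We show that $|I|<kf(t)$. For $v\in I$ we have $\Gamma(v)=\bigcup_{c\in A_v}\Gamma(\{c\})$. So we can choose $c\in A_v$ such that no neighborhood strictly inside $\Gamma(v)$ contains $\Gamma(\{c\})$. Suppose that $f(t)$ vertices choose the same $c$. Then $t$ of them form a sunflower with kernel $K\ni c$. By (‡), there is a vertex $u$ with $\Gamma(\{c\})\subseteq\Gamma(u)\subseteq\Gamma(v)$ for each of these $v$. They all have neighborhood $\Gamma(u)$, contradicting the definition of $I$.

**Extending from the core.** Put $I(x)=\{v\in I:\Gamma(v)\subseteq\Gamma(x)\}$.

**Lemma 8.** *Typical elements $x$ and $y$ are adjacent if and only if some $v\in I(x)$ and $v'\in I(y)$ are adjacent.*

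*Proof.* Let $c\in A_x$. By typicality, we can choose anchors $s_1,\dots,s_{2^\Delta t}$ in $\mathcal N_c$, not necessarily distinct, such that each $A_{s_j}$ misses $\big(\bigcup_{i<j}A_{s_i}\big)\setminus A_x$. Some $t$ of their sets have the same intersection $K$ with $A_x$. These form a sunflower with kernel $K$, and $c\in K\subseteq A_x$. By (‡), there is a vertex $u_c$ with
$$\Gamma(\{c\})\subseteq\Gamma(u_c)\subseteq\Gamma(x).$$
Taking the union over $c\in A_x$ gives $\Gamma(x)=\bigcup_{v\in I(x)}\Gamma(v)$. The same holds for $y$.

Suppose that $c\in A_x\cap A_y$. The set $A_{u_c}$ hits $S\cap\mathcal N_c$, so (†) applied to $y$ gives $u_c\in\Gamma(y)$. Thus $u_c$ is adjacent to some $v'\in I(y)$. Then $v'\in\Gamma(u_c)\subseteq\Gamma(x)$, so $v'$ is adjacent to some $v\in I(x)$.

Conversely, let $v\in I(x)$ and $v'\in I(y)$ be adjacent. Then $v\in\Gamma(y)$, so there is a $c\in A_v\cap A_y$. We have $S\cap\mathcal N_c\subseteq\Gamma(v)\subseteq\Gamma(x)$. Applying (†) to $y$ with $X=A_x$ gives $x\sim y$. ∎

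Take any family of cliques covering the vertices and edges of $H[I]$. Compute $I(x)$ from the recorded profile of $x$, and assign $x$ to each clique that meets $I(x)$. If there is none, assign $x$ to the first cluster. By Lemmas 7 and 8, this clustering is correct on all pairs of typical elements.

For part 2, the graph $H[I]$ has a $(k,\Delta)$-clustering. We find one by trying at most $k^{\Delta|I|}=k^{O_\Delta(k)}$ assignments.

For part 1, each maximal clique of $H[I]$ is its own common neighborhood in $H[I]$. Take a minimal subset $C$ of the clique with the same common neighborhood. For each $v\in C$, some vertex is adjacent to all of $C$ except $v$. Lemma 3 gives $|C|\le\binom{2\Delta}{\Delta}$, so the maximal cliques can be listed in polynomial time. For each $v\in I$, search for at most $\Delta$ maximal cliques that contain $v$ and cover its neighbors in $I$. They exist, by enlarging the clusters of $v$. Together they form a cover with at most $\Delta|I|=O_\Delta(k)$ cliques.

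Finally, run Algorithm 2 with this clustering in place of (1), breaking ties deterministically, and with $T=\lceil k\binom{b+\Delta}{\Delta}/\varepsilon\rceil$. The proof of Theorem 1 applies with at most $k\binom{b+\Delta}{\Delta}$ mistakes. Profiles still cost at most $k+R$ queries per element. If all of $M$ is given, take $S=\mathcal N$, so that every element is typical. ∎

## Appendix D: Proof of Theorem 3

**Lemma 9.** *Let $\mathcal F$ be a known family of subsets of $[k]$ of size at most $\Delta$, and let $X\in\mathcal F$ be hidden. There is a procedure that asks at most $d$ questions "does $X$ meet $Y$?", about distinct $Y\in\mathcal F$, whatever the answers. If the answers are correct, it returns a member of $\mathcal F$ that meets the same members of $\mathcal F$ as $X$ does.*

*Proof.* Call a member of $\mathcal F$ a *candidate* if it agrees with the answers so far. Ask about any $Y$ on which two candidates disagree. When no such $Y$ remains, return a candidate.

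Whenever $Y$ is asked, some candidate meets $Y$ and misses all sets previously answered "no". So each "no" enlarges the union of those sets, which happens at most $k$ times. Another candidate misses $Y$ and meets all sets previously answered "yes". By Lemma 3, there are at most $\binom{2\Delta}{\Delta}$ answers "yes". ∎

Fix $\varepsilon<1$ and let $n\to\infty$. All estimates below are uniform over instances.

**Fitting a sample.** Let $S$ be a uniform subset of size $m=\lceil\log n\rceil$, and query all its pairs. Choose a $(k,\Delta)$-clustering $\hat A$ of $S$ that disagrees with the fewest answers. A clustering that differs from $M$ on $j$ pairs fits at least as well as the truth with probability at most $e^{-j(1-2q)^2/2}$, by Hoeffding's inequality. There are at most $k^{\Delta m}$ clusterings. So, with probability at least $1-e^{-m}$, the fit $\hat A$ is wrong on only $O(m)$ pairs. Assume that this holds.

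Call $s\in S$ *regular* if at least $m^{2/3}$ members of $S$ share its pair $(A_s,\hat A_s)$. Only $O(m^{2/3})$ members are irregular. The fit is correct on every pair of regular members, since otherwise it would be wrong on at least $m^{4/3}$ pairs.

Let $S_Y=\{s:\hat A_s=Y\}$ and $\mathcal F=\{Y:|S_Y|\ge m^{3/4}\}$. Call $x\notin S$ *good* if $A_x=A_s$ for some regular $s$ with $\hat A_s\in\mathcal F$. In that case, fix such an $s$ and put $X_x=\hat A_s$.

Only $O(m^{3/4})$ members of $S$ are irregular or have $\hat A_s\notin\mathcal F$. Except with probability $O(e^{-\sqrt m})$, the frequency of each membership set in $S$ is within $m^{-1/4}$ of its frequency in $\mathcal N$. Then all but an $O(m^{-1/4})$ fraction of the elements are good.

**Classifying the other elements.** For each $x\notin S$, run Lemma 9 and let $\hat A_x$ be its output. To ask about $Y$, query $x$ against the members of $S_Y$ in random order until one answer leads by $h$. If this takes more than $\lceil\log m\rceil$ queries, stop and answer arbitrarily. Take $h=1$ if $q=0$, and otherwise
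$$h=\left\lceil\frac{\log(4d/\varepsilon)}{\log((1-q)/q)}\right\rceil .$$

Let $x$ be good. Except with probability $O(m^{-1/12}\log m)$, the first $\lceil\log m\rceil$ members of each of its random orders are regular. The responses for $Y$ are then independent copies of $\mathbb 1[X_x\cap Y\ne\emptyset]$, each flipped with probability $q$. By the gambler's ruin formulas, the untruncated test uses at most $h/(1-2q)$ queries in expectation and errs with probability at most $(q/(1-q))^h\le\varepsilon/(4d)$. Truncation has probability $o(1)$, by Markov's inequality.

If $x$ and $y$ are good and all their tests are correct, then
$$\hat A_x\cap\hat A_y\ne\emptyset\iff X_x\cap\hat A_y\neq\emptyset\iff X_x\cap X_y\neq\emptyset\iff x\sim y.$$
The expected error is therefore at most $\varepsilon/2+o(1)$.

No element outside $S$ costs more than $d\lceil\log m\rceil$ queries. So bad samples, elements that are not good, and irregular orders contribute $o(n)$ expected queries, as do the pairs in $S$. The total is at most $ndh/(1-2q)+o(n)$. As $\varepsilon\to0$, we have $h/(1-2q)=(1+o(1))\lambda_q(\varepsilon)$. ∎

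## Appendix E: Information-Theoretic Lower Bounds

Throughout, consider an algorithm with expected error at most $\varepsilon$ and at most $Q$ expected queries on every instance. We may assume that it never repeats a query.

### E.1 Rare Deviations

Let $X_0,X_1,\dots,X_r,Y_1,\dots,Y_r$ be nonempty subsets of $[k]$ of size at most $\Delta$. A set *detects* $j\in[r]$ if it meets exactly one of $X_0$ and $X_j$. Call the system a *star of size $r$* if each $Y_j$ detects $j$, the set $X_0$ detects nothing, and no set of the system detects two indices.

**Lemma 10.** *Suppose that a star of size $r\ge1$ exists. Let $0<\theta\le1/2$, $g=\lceil\theta n/r\rceil$ and $n'=n-rg>0$. Put $\eta=2\varepsilon rn/(\theta^2n')$. Then*
$$Q\ge(1-\theta)\,n'r\cdot\begin{cases}1-\eta,&q=0,\\ D_q^{-1}\log\frac1{2\eta},&q>0.\end{cases}$$

*Proof.* For each $j$, give the set $Y_j$ to a group $G_j$ of $g$ elements. Each of the other $n'$ elements, which we call *free*, independently receives $X_0$ with probability $1-\theta$ and each $X_j$ with probability $\theta/r$.

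Fix a free $x$ and an index $j$. Let $\mathbb P_0$ and $\mathbb P_j$ be the joint laws of the other memberships and the run, given $A_x=X_0$ and $A_x=X_j$ respectively. Let $F$ be the event that $\hat M_{xz}\ne\mathbb 1[X_0\cap Y_j\neq\emptyset]$ for at least half of the $z\in G_j$. Put $e_{xj}=\mathbb P_0(F)+\mathbb P_j(F^c)$. Both hypotheses have prior probability at least $\theta/r$, so
$$\varepsilon n^2\ge\frac g2\cdot\frac\theta r\sum_{x,j}e_{xj}.$$
Hence the average of the $n'r$ numbers $e_{xj}$ is at most $\eta$.

Let $N_{xj}$ count the queries $\{x,z\}$ for which $A_z$ detects $j$. By the definition of a star, each query is counted at most once in $\sum_{x,j}\mathbb 1[A_x=X_0]N_{xj}$. Thus
$$Q\ge(1-\theta)\sum_{x,j}\mathbb E_0N_{xj}.$$

If $q=0$, the runs under the two hypotheses coincide until such a query is made. So $\mathbb E_0N_{xj}\ge1-e_{xj}$, which gives the first bound.

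If $q>0$, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=D_q\,\mathbb E_0N_{xj}$. The Bretagnolle–Huber inequality [16] states that $\mathbb P_0(F)+\mathbb P_j(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_j)}$. So $\mathbb E_0N_{xj}\ge D_q^{-1}\log\frac1{2e_{xj}}$, and Jensen's inequality gives the second bound. ∎

### E.2 Proof of Theorem 4

**The term $nk$.** The sets $X_0=\{k\}$, $X_j=\{j,k\}$ and $Y_j=\{j\}$, for $j<k$, form a star of size $k-1$. In Lemma 10 we have $n'\ge(1-\theta)n-k$.

The range in part 1 implies $k\le n/40$. With $\theta=1/4$ we get $n'\ge n/2$ and $\eta\le64\varepsilon k\le1/25$, so $Q=\Omega(nk)$. For part 2, take $\theta=(\varepsilon k)^{1/3}$. Then $\theta\to0$, $n'/n\to1$ and $\eta\to0$.

**The term $k/\varepsilon$.** Put $\kappa=k-2$, $g=\lceil4n\sqrt{\varepsilon/\kappa}\,\rceil$ and $p=\lfloor n/(2g)\rfloor$. In the range of part 1,
$$g\le5n\sqrt{\varepsilon/\kappa},\qquad p\ge\tfrac1{20}\sqrt{\kappa/\varepsilon}\ge2\kappa.$$
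Split $\mathcal N$ into a left cluster of size $\lceil n/2\rceil$ and a right cluster of size $\lfloor n/2\rfloor$. Fix $p$ disjoint blocks of size $g$ in each. A *cell* is the product of a left block and a right block. Choose a uniform sequence of $\kappa$ cells, no two of which share a block. For each chosen cell, make the union of its two blocks a cluster. This is a $(k,2)$-clustering.

Delete the $j$th added cluster and run the algorithm on the resulting instance. Given that instance and the run, the deleted cell is uniform among $(p-\kappa+1)^2\ge p^2/4$ available cells. Mark an available cell if it contains a queried pair, or if at least half of its entries are output as $1$. The expected number of marked cells is at most
$$Q+2\varepsilon n^2/g^2\le Q+\kappa/8\le Q+p^2/32.$$
So the deleted cell is unmarked with probability at least $7/8-4Q/p^2$. In that case the run on the full instance is identical, and it makes at least $g^2/2$ errors in this cell. Summing over $j$ and using $\kappa g^2/2\ge8\varepsilon n^2$, we get $7/8-4Q/p^2\le1/8$. Hence $Q\ge3p^2/16=\Omega(k/\varepsilon)$.

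**Non-adaptive queries.** Use the same left and right clusters. On the right, fix $p=\lfloor n/(2g)\rfloor=\Omega(1/\varepsilon)$ blocks of size $g=\lceil16\varepsilon n\rceil$. Let a third cluster consist of a uniform right block and a uniform subset of the left cluster.

In expectation, at most $Q/p$ left elements are queried against the chosen block. For every other left element, membership in the third cluster is independent of the answers, which causes $g/2$ expected errors in its row. Thus $\varepsilon n^2\ge(n/2-Q/p)\,g/2$, and $Q\ge3np/8=\Omega(n/\varepsilon)$. ∎

### E.3 Proof of Theorem 5

Let $X_0=[\Delta-1]$. Let $\mathcal T$ be the family of $\Delta$-subsets $Y$ of $[2\Delta]$ such that both $Y$ and $[2\Delta]\setminus Y$ meet $X_0$. Exactly $\Delta+1$ of the $\Delta$-subsets contain $X_0$, and exactly $\Delta+1$ miss it. So $|\mathcal T|=\binom{2\Delta}{\Delta}-2\Delta-2$. Take as the pairs $(X_j,Y_j)$
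$$([2\Delta]\setminus Y,\ Y)\quad\text{for }Y\in\mathcal T,\qquad\qquad (X_0\cup\{c\},\ \{c\})\quad\text{for }2\Delta<c\le k.$$

A member of $\mathcal T$ meets $X_0$ and every $X_j$ except its own complement, so it detects exactly one index. Since $\mathcal T$ is closed under complements, this covers both sets in each pair of the first kind. The set $\{c\}$ misses $X_0$ and meets only $X_0\cup\{c\}$ among the $X_j$. The sets $X_0$ and $X_0\cup\{c\}$ meet $X_0$ and every $X_j$, so they detect nothing.

We have a star of size $r=d-4\Delta-2$. If $r=0$ there is nothing to prove. Otherwise apply Lemma 10 with $\theta$ fixed. Letting $n\to\infty$ and then $\varepsilon\to0$ shows that the limit in Theorem 5 is at least $(1-\theta)^2r$. Letting $\theta\to0$ completes the proof. ∎
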